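# A NEARLY LINEAR TIME STOCHASTIC PROXIMAL SOLVER FOR GRAPH EQUILIBRIUM MODELS WITH NONSYMMETRIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An implicit graph neural network outputs the fixed point of $Z=\sigma(\hat AZW+B)$. The unbiased stochastic proximal solver with variance reduction (USP-VR) converges linearly to such equilibria when the weight is symmetric and the problem is well conditioned. We remove both restrictions. For every undirected graph with $n$ nodes and $|\mathcal E|$ edges, every entrywise proximal activation and every $d\times d$ matrix with $\|W\|_2\le1-\delta$, our solver reaches relative error $\varepsilon$ in $\tilde O(|\mathcal E|d+nd^3)\log(1/\varepsilon)$ expected arithmetic operations. The dependence on $1/\delta$ is polylogarithmic. The same theorem covers unfolded networks without weight normalization, and the output can be made exactly unbiased. Since nonsymmetric models provide no objective function to descend, the solver keeps each sampled edge message for a random lifetime spread over all time scales. We show that this damps the iteration enough to absorb the sampling noise.

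## 1 INTRODUCTION

Graph equilibrium models, which include implicit graph neural networks (IGNNs) (Gu et al., 2020) and unfolded networks (Yang et al., 2021), define node features by an equation. Their purpose is to carry information across many hops. This makes the equation ill conditioned: in an IGNN, a signal is damped by $\|W\|_2^k$ over $k$ hops, so long range requires a small gap $\delta=1-\|W\|_2$. Fixed-point iteration can then need about $1/\delta$ aggregations over the whole graph.

The USP and USP-VR solvers (Anonymous) reduce the aggregation cost by sampling edges. Their strongest guarantee, Proposition 2 of that paper, is linear convergence in mean square. It rests on two assumptions. The weight has the form $WW^\top$, so that the equilibrium minimizes a denoising objective. The weight is also normalized, so that this objective has condition number at most two. The first assumption excludes general IGNNs, and the second excludes long-range propagation.

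We prove linear convergence without either assumption, at nearly linear cost per iteration. To our knowledge, all earlier bounds for nonlinear models with general contractive weights lose a power of the condition number or of the graph size.

**Our Contributions.**

- We give a stochastic solver for a graph Laplacian coupled to nonlinear activations and to an arbitrarily large skew-symmetric term at each node (Proposition 1). Its analysis uses monotonicity and no objective function.
- With an outer variance reduction loop, it solves a class of equilibrium models at a linear rate independent of the condition number (Proposition 2). After preprocessing, the error bound holds with probability one.
- We show that this class contains every IGNN with $\|W\|_2<1$ and every unfolded model with weight $WW^\top$ (Proposition 3).

## 2 RELATED WORKS

### 2.1 Solvers for Graph Equilibrium Models

USP-VR adapts Prox-SVRG (Xiao & Zhang, 2014), whose inner loop grows linearly with the condition number. Acceleration reduces this to a square root for symmetric models (Allen-Zhu, 2017). Nonsymmetric models are treated by operator splitting (Winston & Kolter, 2020; Baker et al., 2023) or by variance reduction for monotone operators (Palaniappan & Bach, 2016; Alacaoglu & Malitsky, 2022). These bounds are also polynomial in the condition number. Banihashem et al. (2026) maintain nonlinear equilibria under edge updates, with polynomial dependence on the contraction gap and without mixing channels.

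### 2.2 High-Accuracy Solvers on Graphs

The closest result is that of Chen, Peng & Wang (2021), who minimize a Laplacian quadratic under nonnegativity constraints in nearly linear time. This corresponds to one channel with ReLU. Chen et al. (2022) handle general scalar convex flow costs in almost linear time, and Kyng et al. (2016) solve Hermitian block diagonally dominant linear systems in nearly linear time. All three problems are convex minimizations.

With ReLU, our problem is a monotone linear complementarity problem. Interior point methods solve it with $\tilde O(\sqrt{nd})$ linear systems (Kojima et al., 1989). Vladu (2025) lowers the exponent to $1/3$ for symmetric M-matrices.

### 2.3 Techniques

Sampling edges outside a low-stretch tree is due to Kelner et al. (2013). Lazy relinearization comes from robust interior point methods (Cohen et al., 2019), and its implementation on an elimination tree from Dong et al. (2021). Our smoothing follows the entropic barrier of Bubeck & Eldan (2015). The stability proof is a passivity and small-gain argument in the sense of Zames (1966). We also use Rademacher–Menshov chaining, the double cover of Gremban (1996) and the debiasing of Rhee & Glynn (2015). The main new ingredients are the random lifetimes with their analysis (Lemma 5) and the splitting in Proposition 3.

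## 3 GRAPH EQUILIBRIUM MODELS WITH NONSYMMETRIC WEIGHTS

### 3.1 Preliminaries and Settings

The graph is undirected, has no isolated nodes, and has edge weights between $1$ and $\mathrm{poly}(n)$. Put $\hat A=D^{-1/2}AD^{-1/2}$ and $\tilde A=I-\hat A$. A feature matrix $Z\in\mathbb R^{n\times d}$ has rows $z_u$ and $N=nd$ entries $Z_j$. We use the Frobenius norm for features and the operator norm for weights and linear maps.

Let $f(Z)=\sum_jf_j(Z_j)$ with each $f_j$ closed, proper and convex, and let $\sigma=\mathrm{prox}_f$. The resulting scalar activations $\sigma_j$ are exactly the nondecreasing 1-Lipschitz functions, including ReLU and tanh. We study

$$B-\mathcal MZ\in\partial f(Z),\qquad \mathcal MZ=ZC+\tilde AZM,\tag{1}$$

with $C,M\in\mathbb R^{d\times d}$. The USP-VR model is $C=I$, $M=WW^\top$. The IGNN is $C=I-W$, $M=W$.

**Assumption 1.** For $\lambda\in\{0,2\}$ let $C_\lambda=C+\lambda M$ and $H_\lambda=(C_\lambda+C_\lambda^\top)/2$. We are given $\delta>0$, $\beta\ge1$ and a skew-symmetric $\Omega$ such that, for both values of $\lambda$,

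$$H_\lambda\succeq\delta I,\qquad \|H_\lambda^{-1/2}(C_\lambda-\Omega)H_\lambda^{-1/2}\|\le\beta.$$

Let $\kappa\ge(\|C\|+2\|M\|)/\delta$ be known. Since $\mathcal MZ=(I-\tilde A/2)ZC_0+(\tilde A/2)ZC_2$, the quantity $\|Z\|_{\mathcal M}^2=\langle Z,\mathcal MZ\rangle$ lies between $\delta\|Z\|^2$ and $\delta\kappa\|Z\|^2$. Thus (1) is strongly monotone and has a unique solution $Z^*$.

We count exact real operations. A square root, an exponential, a random draw and an evaluation of a scalar $\mathrm{prox}_{tf_j}$ each cost one operation. The notation $\tilde O$ hides a fixed power of $\log(2nd\kappa\beta)$. We use four published facts.

- **(F1)** A weighted graph with $m$ edges has a spanning forest $T$, computable in time $\tilde O(m)$, with $\sum_e\mathrm{st}_e=\tilde O(m)$. Here $\mathrm{st}_e=w_e\sum_{e'}1/w_{e'}$, summed over the path in $T$ joining the ends of $e$ (Abraham & Neiman, 2012).
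- **(F2)** In time $\tilde O(|\mathcal E|)$ one finds a reweighted subgraph with $\tilde O(n)$ edges whose combinatorial Laplacian is, with high probability, between one and two times the original in the semidefinite order (Spielman & Srivastava, 2011).
- **(F3)** A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck & Eldan, 2015).
- **(F4)** A unimodal random variable with mode $\zeta$ satisfies $\mathbb E(X-\zeta)^2\le4\operatorname{Var}X$ (Johnson & Rogers, 1951).

### 3.2 Solving the Proximal Problem via Messages with Random Lifetimes

Take a simple weighted graph with $m$ edges, matrices $W_u\in\mathbb R^{d\times2d}$ and a skew-symmetric $\Omega$. For $e=uu'$ define

$$\mathcal A_eZ=\sqrt{w_e}\,(z_uW_u-z_{u'}W_{u'}),$$

and let $\mathcal A$ stack these maps. Our proximal problem is

$$Z=\sigma(B-\mathcal A^*\mathcal AZ-Z\Omega).\tag{2}$$

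In this subsection and Appendix A, $Z^*$ denotes its unique solution and $\kappa\ge\max\{1,\|\mathcal A\|^2+\|\Omega\|\}$.

**Proposition 1.** *Given $Z^{(0)}$ and $\varepsilon\in(0,1/2]$, the solver below returns $Z$ with $\|Z-Z^*\|\le\varepsilon\|Z^{(0)}-Z^*\|$ with probability one. Its expected cost is $\tilde O(md^2+nd^3)\log(1/\varepsilon)$.*

**Parameters.** For a large absolute constant $c_0$, set

$$J=\lceil c_0\log(2N\kappa)\rceil,\quad\eta=J^{-4},\quad\rho=10J\eta,\quad\gamma=\rho^3,\quad\theta=J^{-5}.$$

Take $T$ from (F1). Let $O$ consist of the other edges and one dummy edge with $\mathcal A_e=0$ and $\mathrm{st}_e=0$. Write $\mathcal A_T,\mathcal A_O$ for the two parts of $\mathcal A$. Let $q$ be the least positive integer with

$$S:=(2^q-1)/q\ \ge\ \theta^{-1}\sum_{e\in O}(1+\mathrm{st}_e).$$

Choose $c_e\propto1+\mathrm{st}_e$ with $\sum_{e\in O}c_e=S$, and put $K=2^{q-1}$ and $L=J^3K$. Then $S=\tilde O(m)$, $q\le J$ and $L\le J^4S$.

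**States.** At level $\mu>0$, the smoothed activation $\varphi_j(p)$ is the mean of the density proportional to $\exp(-[f_j(z)+(z-p)^2/2]/\mu)$. A triple $(\bar p_j,\bar z_j,\bar v_j)$ is a *valid linearization* if

$$|\bar z_j-\varphi_j(\bar p_j)|\le\rho^2\sqrt{\mu\varphi_j'(\bar p_j)},\qquad|\bar v_j/\varphi_j'(\bar p_j)-1|\le\rho^2.$$

A *state* consists of a valid linearization for every entry and messages $y=(y_e)_{e\in O}$, with $y_e\in\mathbb R^{2d}$. It determines $Z$ and $P$ through the nonsingular linear system

$$Z_j=\bar z_j+\bar v_j(P_j-\bar p_j),\qquad P=-\mathcal A_T^*\mathcal A_TZ-Z\Omega-\mathcal A_O^*y.\tag{3}$$

Its *deviations* are $r_j=\sqrt{\bar v_j}(P_j-\bar p_j)$, and its *message residual* is $g=\mathcal A_OZ-y$. We store $Z$ implicitly and maintain estimates with $|\tilde r_j-r_j|\le\eta\sqrt\mu$.

**Moves.** A *refresh* of $j$ installs a valid linearization with $\bar p_j=P_j$. A vector $x$ supported on one edge $e$ has *size* $\sqrt{\theta c_e}\|x\|$. An *edge move* adds to $y$ such a vector of size at most $\eta\sqrt\mu$. The routine REPAIR refreshes an entry maximizing $|\tilde r_j|$ for as long as this maximum exceeds $2\eta\sqrt\mu$. To add or subtract a message, we split it into the fewest equal edge moves and call REPAIR after each.

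**Algorithm 1** (one trial at level $\mu$).

1. Save the snapshot $y_0=y$. Draw $L'$ uniformly from $\{1,\dots,L\}$.
2. For $j=1,\dots,N$, refresh $j$ and call REPAIR.
3. For $t=1,\dots,L'-1$:
   - Draw $e$ with probability $c_e/S$. Let $x_t=(\mathcal A_eZ-y_{0,e})/c_e$, supported on $e$.
   - Independently draw $k$ uniformly from $\{1,2,4,\dots,K\}$, and a lifetime $\Lambda_t\ge0$ with $\Pr(\Lambda_t\ge i\mid k)=(1-1/k)^i$.
   - Add $x_t$ to $y$. Then subtract every $x_s$ with $s+\Lambda_s=t$.
4. Accept if $\|g\|^2\le\mu N$. Otherwise restore the starting state.

The solver repeats trials until one is accepted, and then divides $\mu$ by $1+\gamma$. Appendix A gives the initial rescaling, the first and last levels, and the proof.

### 3.3 Solving Graph Equilibrium Models with Variance Reduction

As in USP-VR, each outer iteration aggregates once over the full graph. It then solves an instance of (2) on a sparse graph. The term $Z\Omega$ stays inside this proximal problem, and Assumption 1 controls the rest of $\mathcal M$. The update is Eqn (13) in Appendix B.

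**Proposition 2 (main result).** *Let Assumption 1 hold. There is a preprocessing step of cost $\tilde O(|\mathcal E|)$ that depends only on the graph and succeeds with high probability. Given its success, the solver's iterates satisfy, with probability one,*

$$\|Z^{(i)}-Z^*\|_{\mathcal M}^2\le2\Big(1-\frac1{16\beta^2}\Big)^{2i}\|Z^{(0)}-Z^*\|_{\mathcal M}^2\qquad\text{for all }i.$$

*Each iteration has expected cost $O(|\mathcal E|d)+\tilde O(nd^3)$. In particular, relative Frobenius error $\varepsilon\le1/2$ has expected cost*

$$\tilde O\big(\beta^2(|\mathcal E|d+nd^3)\big)\log(1/\varepsilon).$$

*With $O(\beta^2)$ further iterations in expectation, one obtains $\hat Z$ with $\mathbb E\hat Z=Z^*$ and the same error bound up to an absolute factor.*

## 4 APPLICATIONS

For the usual models, $\beta$ is an absolute constant.

**Proposition 3.** *Assumption 1 holds, with $\Omega$ computable in $O(d^3)$ operations, in each of these cases.*

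1. *$Z=\sigma(\hat AZW+B)$ with any $\|W\|\le1-\delta$. Here $\beta=3$ and $\kappa=4/\delta$.*
2. *$Z=\sigma(B-\tilde AZM)$ with any $\|M\|\le(1-\delta)/2$. Here $\beta=2$ and $\kappa=2/\delta$.*
3. *$M=WW^\top$ of any norm and any $C$ with $C+C^\top\succeq2\delta I$. Here $\beta=1$.*

Case 3 with $C=I$ is the USP-VR model without normalization. Table 1 compares the guarantees.

Table 1: Solvers and their overhead, ignoring logarithms and powers of $d$.

| Solver | Models | Overhead |
|---|---|---|
| USP-VR | symmetric, normalized | none when $\kappa=O(1)$ |
| Accelerated methods | symmetric | grows as $\sqrt\kappa$ |
| Chen, Peng & Wang | one channel, ReLU | none |
| Fixed-point iteration | case 1 | $1/\delta$ aggregations |
| Interior point methods | cases 1–3, ReLU | $\sqrt n$ linear systems |
| Proposition 2 | cases 1–3 | none |

## 5 CONCLUSIONS

Contractive implicit graph networks can be evaluated to high accuracy in time nearly linear in the graph size, with no symmetry of the weight and with polylogarithmic dependence on the contraction gap. The result concerns undirected graphs, entrywise activations and exact arithmetic. Its logarithmic factors are large, it gives no speedup when $\kappa$ is constant, and we report no experiments.

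## REFERENCES

I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *STOC*, 2012.

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Manuscript.

J. Baker, Q. Wang, C. Hauck, and B. Wang. Implicit graph neural networks: A monotone operator viewpoint. *ICML*, 2023.

K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

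L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. *STOC*, 2021.

K. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 1951.

J. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.

M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 1989.

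R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. *STOC*, 2016.

B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

A. Vladu. Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. *STOC*, 2025.

E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 2014.

Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. *ICML*, 2021.

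G. Zames. On the input-output stability of time-varying nonlinear feedback systems. *IEEE Transactions on Automatic Control*, 1966.

## A PROOFS FOR PROPOSITION 1

The letter $c$ denotes absolute constants independent of $c_0$. We choose $c_0$ last, so $J$ exceeds any required constant.

### A.1 Rescaling and Smoothing

Put $\mathcal NZ=\mathcal A^*\mathcal AZ+Z\Omega$, $Z'=\sigma(B-\mathcal NZ)$ and $\mathrm{res}(Z)=\|Z-Z'\|$. Firm nonexpansiveness of $\sigma$ and monotonicity of $\mathcal N$ give

$$\|Z'-Z^*\|^2\le-\langle Z'-Z^*,\mathcal N(Z-Z^*)\rangle\le\kappa\|Z'-Z^*\|\,\mathrm{res}(Z).$$

Also $\|Z'-Z^*\|\le\kappa\|Z-Z^*\|$. Hence

$$\mathrm{res}(Z)/(2\kappa)\le\|Z-Z^*\|\le2\kappa\,\mathrm{res}(Z).\tag{4}$$

It suffices to halve the error, since we can then restart. Let $a=\mathrm{res}(Z^{(0)})$, which we may assume positive, and let $P^{(0)}=B-\mathcal NZ^{(0)}$. Replace $Z$ by $(Z-Z^{(0)})/a$ and $\sigma_j(p)$ by $(\sigma_j(P^{(0)}_j+ap)-Z^{(0)}_j)/a$. Now $B=Z^{(0)}=0$ and $\|\sigma(0)\|=1$. By (4), $\|Z^*\|\ge1/(2\kappa)$ and $\|\mathcal NZ^*\|\le\Gamma:=2\kappa^2$.

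Keep $\sigma_j$ on $[-\Gamma,\Gamma]$, continue it with slope one up to $|p|=2\Gamma$, and make it constant beyond. This preserves $Z^*$. The new range $I_j\subset[-3\Gamma,3\Gamma]$ has length between $2\Gamma$ and $4\Gamma$. The solver uses these activations and the corresponding convex functions $f_j$, which have domain $I_j$.

**Lemma 1.** *We have $0<\varphi_j'\le1$, $|\varphi_j-\sigma_j|\le\sqrt\mu$ and $|\varphi_j''|\le2\mu^{-1/2}(\varphi_j')^{3/2}$. A linearization at $p$ that is valid at both levels $\mu$ and $\mu/(1+\gamma)$ can be computed in $O\big(\gamma^{-1}\log(2+(\Gamma+|p|)/\sqrt{\gamma\mu})\big)$ operations.*

*Proof.* Drop $j$. Let $V(z)$ be $f(z)+(z-p)^2/2$ minus its minimum, which is attained at $\zeta=\sigma(p)$. Under the density proportional to $e^{-V/\mu}$, the variance is $\mu\varphi'$ and the third central moment is $\mu^2\varphi''$. So (F3) gives the bound on $\varphi''$.

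On each side of $\zeta$, this density is $e^{-(z-\zeta)^2/2\mu}$ times a nonincreasing function of $|z-\zeta|$. Therefore $\mathbb E(z-\zeta)^2\le\mu$, which gives the other upper bounds.

For the computation, take $t_0=0$ and $t_i=\sqrt{\gamma\mu}(1+\gamma)^{i-1}$ until $t_i\ge2\Gamma+|p|$. Between $\sigma(p+t_i)$ and $\sigma(p+t_{i+1})$, the slope of $V$ lies in $[t_i,t_{i+1}]$. Define $\tilde V$ by $\tilde V(\zeta)=0$, slope $t_i$ on this interval, the symmetric rule to the left, and $+\infty$ outside $I_j$. Then $\tilde V$ is convex. The first interval has length at most $t_1$, so $\tilde V\le V\le(1+\gamma)\tilde V+\gamma\mu$. For either level $\mu'$, convexity gives

$$\frac{\tilde V(\zeta+x)}\mu\le\frac{V(\zeta+x)}{\mu'}\le\frac{\tilde V(\zeta+(1+\gamma)^2x)}\mu+2\gamma.$$

Thus the six integrals $\int_0^\infty x^ie^{-V(\zeta\pm x)/\mu'}dx$, $i=0,1,2$, agree within factors $1+O(\gamma)$ with those for $\tilde V/\mu$. The latter have closed forms. By (F4), the resulting mean is accurate to $O(\gamma)$ standard deviations, and the variance to a factor $1+O(\gamma)$. Take this mean as $\bar z$ and this variance divided by $\mu$ as $\bar v$. Since $\gamma=\rho^3$, the linearization is valid. □

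### A.2 Stability of the Linearizations

In A.2–A.4 we fix a level and divide $Z,P,y$ by $\sqrt\mu$, so that $\mu=1$. Write $v_j=\varphi_j'$ and $\xi_j(p)=\int_0^p\sqrt{v_j}$. Call a state *safe* if $\|r\|_\infty\le\rho$, and associate with it the vector

$$X=\big(\mathcal A_TZ,\ \tfrac12\xi(P)\big).$$

Lemma 1 says that $v_j^{-1/2}$ is 1-Lipschitz. Hence, whenever $\sqrt{\bar v_j}|p-\bar p_j|\le\rho$,

$$v_j(p)/\bar v_j=1+O(\rho),\qquad|\bar z_j+\bar v_j(p-\bar p_j)-\varphi_j(p)|\le c\rho^2\sqrt{v_j(p)}.\tag{5}$$

Define the Euclidean seminorm $\|x\|_*=\sup\{\langle x,\mathcal A_OZ\rangle:\|\mathcal A_TZ\|\le1\}$, and let $\|x\|_+^2=\|x\|^2+\|x\|_*^2$. Telescoping along a tree path gives $\|\mathcal A_eZ\|^2\le\mathrm{st}_e\|\mathcal A_TZ\|^2$. So for $x$ supported on one edge, $\|x\|_+$ is at most its size. For general $x$, Cauchy–Schwarz gives $\|x\|_+^2\le\theta S\|x\|^2$.

For a scalar sequence, take the largest sum of squared increments over nonoverlapping time intervals. For a vector sequence, let $\mathcal V$ be the sum of this quantity over all scalar coordinates.

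**Lemma 2.** *For $X_0,\dots,X_b$ with $b<2^J$,*

$$\mathcal V\le2J\sum_{l\in\{1,2,4,\dots,2^{J-1}\}}\frac1l\sum_{t=l}^b\|X_t-X_{t-l}\|^2.$$

*In particular, if $\|X_t-X_s\|^2\le\sum_{s\le i<t}\omega_i$ for all $s<t$, with $\omega_i\ge0$, then $\mathcal V\le2J^2\sum_i\omega_i$.*

*Proof.* Shift the dyadic grid by a uniform integer modulo $2^J$. Each time interval is a union of at most $2J$ grid intervals, and nonoverlapping intervals use different ones. Apply Cauchy–Schwarz in each coordinate. A given interval of dyadic length $l$ belongs to the grid with probability $1/l$, so averaging gives the first claim. For the second, each $\omega_i$ occurs in at most $l$ windows of length $l$. □

**Lemma 3.** *Two safe states separated by $R$ refreshes and any edge moves satisfy*

$$\|\Delta X\|^2\le-\langle\Delta y,\mathcal A_O\Delta Z\rangle+c\rho^4R.\tag{6}$$

*One move from a safe state increases $\|r\|_\infty$ by at most $\eta$. If it refreshes $j$, then afterwards $|r_j|\le\eta/2$.*

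*Proof.* Since $\Omega$ is skew-symmetric, (3) gives, for any two states,

$$\langle\Delta Z,\Delta P\rangle+\|\mathcal A_T\Delta Z\|^2=-\langle\Delta y,\mathcal A_O\Delta Z\rangle.\tag{7}$$

For an entry that was not refreshed, (5) gives $\Delta Z_j\Delta P_j=(\Delta r_j)^2\ge(\Delta\xi_j)^2/2$.

For a refreshed entry, put $b=\Delta\varphi_j\Delta P_j$. Cauchy–Schwarz gives $b\ge(\Delta\xi_j)^2$. Let $a=\sqrt{v_j(P_j)}|\Delta P_j|$ at either endpoint. Since $v_j^{-1/2}$ is 1-Lipschitz,

$$b\ge\int_0^1\frac{a^2\,dt}{(1+ta)^2}=\frac{a^2}{1+a},$$

so $a\le b+\sqrt b$. By (5), $\Delta Z_j\Delta P_j\ge b-c\rho^2(b+\sqrt b)\ge b/2-c\rho^4$. Summing proves (6).

For an edge move, (7) gives $\|\Delta r\|^2+\|\mathcal A_T\Delta Z\|^2\le\eta\|\mathcal A_T\Delta Z\|$, so $\|\Delta r\|\le\eta/2$.

For a refresh of $j$, (5) shows that the new affine function differs from the old one at $P_j$ by at most $c\rho^2\sqrt{\bar v_j^{\rm new}}$. Then (7) gives

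$$(r_j^{\rm new})^2+\sum_{i\ne j}(\Delta r_i)^2\le c\rho^2|r_j^{\rm new}|.$$

So $|r_j^{\rm new}|$ and all these $|\Delta r_i|$ are at most $c\rho^2\le\eta/2$. □

We will use the following consequence of (5). If $r_j$ changes by at least $\eta/2$ between safe states with no refresh of $j$, this time interval contributes at least $\eta^2/64$ to $\mathcal V$. We call it an *excursion* of $j$.

**Lemma 4.** *Started with $\|r\|_\infty\le5\eta$, REPAIR visits only safe states. It stops after at most $2N$ refreshes, with $\|r\|_\infty\le3\eta$.*

*Proof.* Consider its first $2N+1$ refreshes, or all of them if there are fewer. Let $M_t$ be $\|r\|_\infty$ after $t$ refreshes. The entry refreshed next has $|r_j|>\eta$ and $|r_j|\ge M_t-2\eta$. By Lemmas 2 and 3, a safe run of $R$ refreshes has $\mathcal V\le cJ^2\rho^4R$. Since $J^2\rho^4/\eta^2=10^4/J^2$, it contains at most $R/2$ excursions that are nonoverlapping for each entry.

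Suppose $b$ is the first time with $M_b>\rho-\eta$. All states up to $b$ are safe. For $0\le i\le J$ set $\lambda_i=(5+4i)\eta\le\rho-\eta$. Let $t_i<b$ be the last time with $M_{t_i}\le\lambda_i$, and put $R_i=b-t_i\ge1$.

For $t_{i+1}\le t<b$ we have $M_t>\lambda_{i+1}-\eta$, so the refreshed entry has $|r_j|>\lambda_i+\eta$. It had $|r_j|\le\lambda_i$ at time $t_i$ or just after its previous refresh, whichever is later. This gives $R_{i+1}$ excursions within $[t_i,b]$. Hence $R_{i+1}\le R_i/2$ and $R_J\le(2N+1)2^{-J}<1$, a contradiction.

So these states are all safe. Every repeated refresh of an entry ends an excursion. A run of $R=2N+1$ refreshes would therefore contain at least $R-N>R/2$ excursions, which is impossible. The final bound follows from the stopping rule. □

### A.3 Analysis of One Trial

**Lemma 5.** *Suppose a trial starts with $\|r\|_\infty\le4\eta$ and residual $\|g_0\|^2\le2N$. Then all its states are safe, and it is accepted with probability at least $1/2$. The expected number of moves is $\tilde O(N+m)$, and the sequence of all its states has $\mathbb E\mathcal V=\tilde O(N)$.*

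*Proof.* Safety follows by induction from Lemmas 3 and 4.

For the analysis, run the trial as if $L'=L$. Index by $t\le0$ the starting state, by $t=1$ the state after line 2, and by $t+1$ the state after step $t$ of line 3. Let $s_t$ be the size of $x_t$, and let $R$ be the total number of refreshes.

Before division by $\sqrt\mu$, safety gives $|Z_j|\le4\Gamma$. The levels in A.5 satisfy $\mu^{\pm1}\le(2N\kappa J)^c$. It follows that $y_0$, $x_t$, $s_t$, $y$, $P$, $L$ and the number of moves are all deterministically bounded by $(2N\kappa J)^c<2^J$. In particular, all expectations below are finite.

For a sequence $x$, write

$$[x]^2=\sum_{t=1}^L\|x_t\|^2,\qquad(D_lx)_t=x_t-x_{t-l}.$$

Let $b_t=\mathcal A_OZ_t-y_0$ for $t\ge1$ and $b_t=0$ otherwise. Define

$$\mathcal S=\frac\theta S\,\mathbb E[b]^2,\qquad\mathcal Q=\|g_0\|^2+\mathcal S+\rho^4\,\mathbb ER.$$

Conditionally on all earlier edges and lifetimes, $x_t$ has mean $b_t/S$ and $s_t^2$ has mean $\theta\|b_t\|^2/S$. So $\sum_t\mathbb Es_t^2\le\mathcal S$.

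*Step 1: mean and noise.* For $k\in\{1,2,4,\dots,K\}$ define

$$a^k_t=\frac1k\sum_{i\ge0}(1-1/k)^ib_{t-i},\qquad\pi_k=\frac k{qS},\qquad\bar a=\sum_k\pi_ka^k.$$

The $\pi_k$ sum to one, $\pi_k\ge k/(2K)$, and $\bar a_t=S^{-1}\sum_{i\ge0}\Pr(\Lambda\ge i)\,b_{t-i}$. The message $x_s$ is present in $y_t$ exactly when $s<t\le s+\Lambda_s$. Therefore $y_t=y_0+\bar a_t+\nu_t$, where

$$\nu_t=\sum_{1\le s<t}\Big(x_s\mathbf 1\{\Lambda_s\ge t-s\}-\Pr(\Lambda\ge t-s)\frac{b_s}S\Big)-\frac{b_t}S.$$

For fixed $t$ and $l$, the sum appearing in $(D_l\nu)_t$ is a sum of martingale differences indexed by $s$. The presence of a given message differs between times $t$ and $t-l$ for at most $2l$ values of $t$. By orthogonality, these sums have total expected squared $\|\cdot\|_+$ norm at most $2l\mathcal S$. Also $\sum_t\mathbb E\|b_t/S\|_+^2\le\mathcal S$. Hence, for all $l\ge1$,

$$\sum_{t=1}^L\mathbb E\|(D_l\nu)_t\|_+^2\le cl\mathcal S.\tag{8}$$

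*Step 2: comparison with the delayed trajectory.* We have $b=a^k+(k-1)D_1a^k$. Any sequence $a$ vanishing for $t\le0$ satisfies $\sum_{t=1}^L\langle a_t,a_t-a_{t-1}\rangle\ge\|a_L\|^2/2$. Taking $a=D_la^k$ gives

$$\sum_{t=1}^L\langle(D_l\bar a)_t,(D_lb)_t\rangle\ge\sum_k\pi_k[D_la^k]^2.$$

Moreover $\mathcal A_O(D_lZ)_t=(D_lb)_t-g_0\mathbf 1\{t\le l\}$ for $t\ge1$. Sum (6) over the pairs $(t-l,t)$. Each refresh is counted at most $l$ times, so

$$[D_lX]^2+\sum_k\pi_k[D_la^k]^2\le\sqrt l\,\|g_0\|\,[D_l\bar a]+\sum_t\|(D_l\nu)_t\|_*\|(D_lX)_t\|+c\rho^4lR.$$

By convexity, $[D_l\bar a]^2\le\sum_k\pi_k[D_la^k]^2$. Young's inequality and (8) now give, for all $l\ge1$,

$$\mathbb E[D_lX]^2\le cl\mathcal Q,\qquad\mathbb E[D_la^k]^2\le cl\frac Kk\mathcal Q.\tag{9}$$

*Step 3: combining the time scales.* On sequences vanishing for $t\le0$, let $F_k=(I+(k-1)D_1)^{-1}$, so that $a^k=F_kb$. Then

$$F_k-F_{2k}=\frac k{2k-1}(I-F_{2k})F_k,\qquad I-F_{2k}=\sum_{l\ge0}\frac1{2k}\Big(1-\frac1{2k}\Big)^lD_l.$$

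The last weights form a probability distribution with mean $2k-1$. Jensen's inequality and (9) give $\mathbb E[a^k-a^{2k}]^2\le cK\mathcal Q$. Since $a^1=b$, telescoping and averaging yield

$$\mathbb E[b-a^k]^2\le cJ^2K\mathcal Q,\qquad\mathbb E[b-\bar a]^2\le cJ^2K\mathcal Q.\tag{10}$$

Taking $l=L$ and $k=K$ in (9) gives $\mathbb E[a^K]^2\le cL\mathcal Q$. Thus $\mathbb E[b]^2\le cL\mathcal Q$, and

$$\mathcal S\le c\theta(L/S)\mathcal Q\le c\mathcal Q/J.\tag{11}$$

*Step 4: counting refreshes.* Let $\lambda_t$ be the total size of the messages added or subtracted in step $t$, with $\lambda_0=0$ for line 2. The lifetimes are independent and $\sum_s\Pr(s+\Lambda_s=t)\le1$. So at least $J$ messages expire in step $t$ with probability at most $1/J!$. Use Cauchy–Schwarz outside this event and the deterministic bounds on it. This gives

$$\sum_t\mathbb E\lambda_t^2\le2J\mathcal S+2^{5J}/J!\le c\mathcal Q+1.$$

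Take two states within step $t$, separated by $R'$ refreshes and by edge moves of total size $\lambda'$. By (6) and Young's inequality,

$$\|\Delta X\|^2\le\|\Delta y\|_*^2+c\rho^4R'\le\lambda_t\lambda'+c\rho^4R'.$$

By Lemma 2, the variations within the steps have expected sum at most $cJ^2(\mathcal Q+1)$. By Lemma 2 and (9), the same bound holds for the variation of $X_0,\dots,X_L$. Any time interval splits into at most two parts inside steps and one part between step boundaries. Thus the full sequence satisfies

$$\mathbb E\mathcal V\le cJ^2(\mathcal Q+1).\tag{12}$$

Apart from the $N$ scheduled refreshes and at most $N$ first refreshes, every refresh ends an excursion. So $R\le2N+64\mathcal V/\eta^2$. Substituting this, (11) and (12) into the definition of $\mathcal Q$ gives $\mathcal Q\le3N+c(\mathcal Q+1)/J$. Hence $\mathcal Q\le4N$.

This bounds $\mathbb E\mathcal V$. It also bounds the expected number of moves, since their number is at most $R+2\sum_t(2+s_t^2/\eta^2)$.

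*Step 5: acceptance.* The residual at time $t\ge1$ is $g_t=b_t-\bar a_t-\nu_t$. Use (10), (8) with $l=L$, and (11):

$$\mathbb E\|g_{L'}\|^2=\mathbb E[g]^2/L\le cJ^2K\mathcal Q/L+c\mathcal S\le cN/J\le N/2.$$

Markov's inequality finishes the proof. □

### A.4 Implementation

**Lemma 6.** *The estimates $|\tilde r_j-r_j|\le\eta$ can be maintained, and any row of $Z$ can be read exactly in $\tilde O(d^2)$ operations. Along safe states, maintenance costs $\tilde O\big(nd^3+d^2(\#\text{moves}+\mathcal V)\big)$.*

*Proof.* A forest on a set $U$ has a pivot whose removal splits $U$ into two nonadjacent sets of size at most $2|U|/3$. To find it, take a centroid of the largest tree and group the remaining components. Recursing on $T$ gives a binary hierarchy with $h=O(\log(2n))$ levels. Let $U_u$ be the set with pivot $u$, and let $T_u$ be the tree edges touching $U_u$. Every tree edge joins a node to one of its ancestors in the hierarchy. At a fixed depth, the sets $U_u$ are disjoint, and so are the sets $T_u$.

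Eliminating $P$ from (3) gives, with entrywise division,

$$\mathcal A_T^*\mathcal A_TZ+Z\Omega+Z/\bar v=\bar z/\bar v-\bar p-\mathcal A_O^*y.$$

Take the part of this matrix contributed by the edges $T_u$ and by the terms $Z\Omega+Z/\bar v$ on $U_u$. Let $\Sigma_u$ be its Schur complement onto the ancestors of $u$. To compute it, add the children's Schur complements, the local block of $u$ and the edges from $u$ to its ancestors. Then eliminate the $d$ variables of $u$. Schur complementation preserves a positive semidefinite symmetric part, so each pivot block has positive definite symmetric part and is invertible.

Store these matrices, the inverse pivot blocks and the reduced right-hand sides. All dimensions are $O(dh)$, so initialization costs $\tilde O(nd^3)$. Back substitution along a root path reads a row in $\tilde O(d^2)$ operations. A move changes the right-hand side at no more than two nodes and changes at most one diagonal entry. Only their root paths are affected. Each stored matrix changes by rank at most one, so the Sherman–Morrison formula gives an update cost of $\tilde O(d^2)$.

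Initially we *visit* every node, and after each move we visit the root. A visit to $u$ stores the current ancestor rows, computes $z_u$, and writes its exact deviations into a heap of estimates. It then visits a child $u'$ in either of two cases:

- the move changed data in $U_{u'}$;
- $\langle\Delta,\Sigma_{u'}\Delta\rangle>(\eta/h)^2$, where $\Delta$ is the change in the ancestor rows since the last visit to $u'$.

Each visit costs $\tilde O(d^2)$. When the first case does not apply, the data in $U_{u'}$ are unchanged since its last visit. Then

$$\langle\Delta,\Sigma_{u'}\Delta\rangle=\sum_{e\in T_{u'}}\|\mathcal A_e\Delta Z\|^2+\sum_{j\text{ in }U_{u'}}(\Delta r_j)^2.$$

So between the last visit to a child and the last visit to its parent, each deviation in the child's set changes by at most $\eta/h$. Summing along the root path gives $|\tilde r_j-r_j|\le\eta$.

The first case causes $O(h)$ visits per move. By (5), each other visit accounts for at least $(\eta/h)^2/8$ of variation in the coordinates of $X$ belonging to $T_{u'}$ and $U_{u'}$. By disjointness, there are at most $8h^3\mathcal V/\eta^2$ such visits. □

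### A.5 Completing the Proof

Start at $\mu_0=23\kappa\Gamma^2N/\eta$, with $y=0$ and all $\bar p_j=0$. Then $\bar v_j\le8\Gamma^2/\mu_0\le1/(2\kappa)$ and $|\bar z_j|\le4\Gamma$. So (3) gives $\|P\|\le8\kappa\Gamma\sqrt N$. It follows that $\|r\|_\infty\le\eta\sqrt{\mu_0}$ and $\|g\|^2\le16\kappa\Gamma^2N\le\mu_0N$. Thus Lemma 5 applies at the first level.

An accepted trial ends with $\|r\|_\infty\le3\eta\sqrt\mu$ and $\|g\|^2\le\mu N$. All its final linearizations were computed at level $\mu$, so they remain valid at $\mu/(1+\gamma)$. Hence Lemma 5 applies at the next level too.

Stop after the first accepted trial with $\mu\le1/(576\kappa^5N)$. There are $O(J/\gamma)$ levels and at most two trials per level in expectation. By Lemmas 1, 5 and 6, each trial has expected cost $\tilde O(md^2+nd^3)$, including the acceptance test.

At the end, $P=-\mathcal NZ+\mathcal A_O^*g$. Lemma 1 and (5) give $|Z_j-\sigma_j(P_j)|\le2\sqrt\mu$. Therefore $\mathrm{res}(Z)\le3\sqrt{\kappa\mu N}$ for the modified activations. Applying (4) to them gives

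$$\|Z-Z^*\|\le1/(4\kappa)\le\|Z^*\|/2.$$

The error is halved, which proves Proposition 1. □

## B PROOFS FOR PROPOSITION 2

*Reduction to a bipartite graph.* Divide $f,B,C,M,\Omega$ by $\delta$, so that $\delta=1$. Replace the adjacency matrix by $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$, and duplicate $B$, $f$ and $Z^{(0)}$. The new equilibrium consists of two copies of $Z^*$. We report the average of the two halves of each iterate. Exchanging the halves is an isometry of $\|\cdot\|_{\mathcal M}$, so averaging does not increase the relative error. We may thus assume that the graph is bipartite.

*The symmetric part.* Factor $H_\lambda-I=G_\lambda G_\lambda^\top$ and put

$$W_u=(2D_{uu})^{-1/2}\,[\,G_2,\ \pm G_0\,],$$

with the sign given by the side of $u$. The quadratic forms of $\tilde A$ and $2I-\tilde A$ are $\sum_{e=uu'}w_e(x_u/\sqrt{D_{uu}}\mp x_{u'}/\sqrt{D_{u'u'}})^2$. Hence the symmetric part of $\mathcal M$ is $I+\mathcal A^*\mathcal A$.

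The preprocessing is (F2). Define $\mathcal A'$ from the sparse graph with the same $W_u$, and let $\mathcal H=I+\mathcal A'^*\mathcal A'$. Apply (F2) to each column of the matrix with rows $z_uW_u$. This gives

$$\|Z\|_{\mathcal M}^2\le\|Z\|_{\mathcal H}^2\le2\|Z\|_{\mathcal M}^2.$$

*The iteration.* Let

$$\mathcal RZ=\mathcal MZ-Z\Omega=(I-\tilde A/2)Z(C_0-\Omega)+(\tilde A/2)Z(C_2-\Omega).$$

Assumption 1 and Cauchy–Schwarz give $|\langle Y,\mathcal RZ\rangle|\le\beta\|Y\|_{\mathcal H}\|Z\|_{\mathcal H}$. Also $\langle Z,\mathcal RZ\rangle\ge\|Z\|_{\mathcal H}^2/2$. With $\tau=1/(2\beta^2)$,

$$\|Z-\tau\mathcal H^{-1}\mathcal RZ\|_{\mathcal H}^2\le(1-\tau+\tau^2\beta^2)\|Z\|_{\mathcal H}^2=\Big(1-\frac1{4\beta^2}\Big)\|Z\|_{\mathcal H}^2.$$

Compute $B^{(i)}=\mathcal HZ^{(i)}-\tau(\mathcal RZ^{(i)}-B)$ with one full aggregation. Define $Z^+$ by

$$Z^+=\mathrm{prox}_{\tau f}\big(B^{(i)}-\mathcal A'^*\mathcal A'Z^+-\tau Z^+\Omega\big).\tag{13}$$

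Equivalently, $B^{(i)}-\mathcal HZ^+\in\tau(\partial f(Z^+)+Z^+\Omega)$. The same relation holds when $Z^{(i)}$ and $Z^+$ are both replaced by $Z^*$. The operator on the right is monotone, so

$$\|Z^+-Z^*\|_{\mathcal H}\le\|(I-\tau\mathcal H^{-1}\mathcal R)(Z^{(i)}-Z^*)\|_{\mathcal H}\le\Big(1-\frac1{8\beta^2}\Big)\|Z^{(i)}-Z^*\|_{\mathcal H}.$$

We have $\|\mathcal A'\|^2\le2\kappa$ and $\tau\|\Omega\|\le\tau(1+\beta)\kappa\le\kappa$. Thus (13) is an instance of (2) with $\tilde O(n)$ edges and parameter $3\kappa$. Let $Z^{(i+1)}$ be the output of Proposition 1 started at $Z^{(i)}$ with accuracy $\varepsilon'=1/(64\beta^2\kappa)$. Its expected cost is $\tilde O(nd^3)$. Since $I\preceq\mathcal H\preceq2\kappa I$,

$$\|Z^{(i+1)}-Z^+\|_{\mathcal H}\le2\sqrt{2\kappa}\,\varepsilon'\|Z^{(i)}-Z^*\|_{\mathcal H}\le\frac{\|Z^{(i)}-Z^*\|_{\mathcal H}}{16\beta^2}.$$

Each iteration therefore contracts the $\mathcal H$-norm error by $1-1/(16\beta^2)$. The norm comparisons give the stated rate. They also show that $O(\beta^2\log(2\kappa/\varepsilon))$ iterations suffice for relative Frobenius error $\varepsilon$.

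*Exact unbiasedness.* Let $Y_k=Z^{(i+k\lceil23\beta^2\rceil)}$, and let $E$ be the proved bound on $\|Z^{(i)}-Z^*\|_{\mathcal M}$. Then $\|Y_k-Z^*\|_{\mathcal M}\le4^{-k}E$. Draw an independent integer $U\ge0$ with $\Pr(U\ge k)=2^{-k}$, and return

$$\hat Z=Y_0+\sum_{k=1}^U2^k(Y_k-Y_{k-1}).$$

The $k$-th term has norm at most $5\cdot2^{-k}E$. So $\|\hat Z-Z^*\|_{\mathcal M}\le6E$, and dominated convergence gives $\mathbb E\hat Z=\lim_k\mathbb EY_k=Z^*$. Finally, $\mathbb EU=1$. □

## C PROOFS FOR PROPOSITION 3

*Case 1.* Let $W_s$ and $W_a$ be the symmetric and skew-symmetric parts of $W$. Then $C_0=I-W$, $C_2=I+W$, $H_0=I-W_s$ and $H_2=I+W_s$. So $\delta I\preceq H_\lambda\preceq2I$. Choose the skew-symmetric matrix

$$\Omega=-\tfrac12(W_sW_a+W_aW_s).$$

Direct expansion gives

$$C_0-\Omega=H_0-\tfrac12(H_0W_a+W_aH_0),\qquad C_2-\Omega=H_2+\tfrac12(H_2W_a+W_aH_2).$$

Since $\|W\|\le1$, both $\|C_\lambda x\|^2$ and $\|C_\lambda^\top x\|^2$ are at most $2x^\top H_\lambda x$. As $W_a=\pm(C_\lambda-C_\lambda^\top)/2$, we get $\|W_aH_\lambda^{-1/2}\|\le\sqrt2$. Hence $\|H_\lambda^{1/2}W_aH_\lambda^{-1/2}\|\le2$, and its transpose has the same norm. Therefore $\|H_\lambda^{-1/2}(C_\lambda-\Omega)H_\lambda^{-1/2}\|\le3$.

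*Case 2.* Here $C_0=H_0=I$ and $H_2=I+M+M^\top\succeq\delta I$. Take $\Omega=M-M^\top$. Then $C_2-\Omega=H_2$ and $\|C_0-\Omega\|\le2$.

*Case 3.* Take $\Omega=(C-C^\top)/2$. Then $C_\lambda-\Omega=H_\lambda\succeq\delta I$ for both values of $\lambda$. □
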